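# A Short Proof of Linear Convergence for Inexact TD Under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumder, Ananta and Rathore (2026) proved that temporal-difference (TD) learning with $K$ gradient steps per target refresh converges linearly under force dominance, even when curvature grows with the gradient norm. Their proof passes through a generalized descent inequality and six intermediate statements. We prove the same theorem, with the same hypotheses and stepsizes, from the mean value inequality and a short induction. The argument compares each iterate with the fixed point, so it needs curvature bounds only on a ball that is fixed before the run. It uses no function values and no auxiliary lemma. It also replaces the original contraction factor by a strictly smaller one, which is attained. Separately, we show that the largest gradient of a run is its first, so the first step decides whether the curvature check will ever clip.

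## 1 Introduction

TD learning with a target network alternates between fitting an online parameter $w$ to a frozen target $\theta$ and copying $w$ into $\theta$. Asadi et al. (2023) model this as

$$\theta_{t+1}\approx\arg\min_w H(\theta_t,w), \tag{1}$$

with the minimization replaced by $K$ gradient steps. They prove linear convergence when $H(\theta,\cdot)$ is globally smooth and its strong convexity exceeds the sensitivity of its gradient to $\theta$. The latter condition is called *force dominance*.

Mazumder et al. (2026, Theorem 5.1) remove global smoothness and allow the Hessian to grow with the gradient. Their proof starts from two inequalities of Tyurin (2024), expressed through the inverse of an integral modulus. It then establishes a remainder bound, a descent certificate, a suboptimality bound, an inner recursion, an outer recursion and boundedness of the iterates.

That route estimates the objective on the segment from the current iterate to the *next* one. At that stage of the argument, the next iterate is not known to lie in a region of bounded curvature. We use the segment from the current iterate to the *fixed point*. By induction, both of its ends lie in a ball on which the hypotheses already bound the Hessian. The classical contraction estimate for a gradient step therefore applies, and it gives the rate and places the next iterate in the ball at the same time.

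The scalar recursion that results is known for globally contractive updates (van der Werf et al., 2026). For gradient steps, that hypothesis forces global smoothness. We show that the recursion also holds without it.

### 1.1 Contributions

- **A short proof at full strength.** Theorem 4.1 contains every conclusion of Theorem 5.1 of Mazumder et al. (2026). Its entire proof is Appendix A.1.
- **The exact rate.** The same proof gives the smallest contraction factor valid under these hypotheses (Section 5.1).
- **An exact test for clipping.** The curvature check never clips if and only if it does not clip at the first step (Section 5.2). The main proof does not use this result.

## 2 Problem Setting

Let $H\in\mathcal C^1(\mathbb R^d\times\mathbb R^d)$ be real-valued. In TD learning, $H(\theta,w)$ measures the discrepancy between the values predicted by $w$ and the Bellman targets computed from $\theta$. Vector norms are Euclidean.

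Fix $\theta_0\in\mathbb R^d$ and $K\ge1$, and write $f_t\triangleq H(\theta_t,\cdot)$. Inexact TD is the recursion

$$w_{t,0}=\theta_t,\qquad w_{t,k+1}=w_{t,k}-\gamma_{t,k}\nabla f_t(w_{t,k})\quad(0\le k<K),\qquad \theta_{t+1}=w_{t,K}. \tag{2}$$

Put $g_{t,k}\triangleq\|\nabla f_t(w_{t,k})\|$. Given a baseline $\gamma_0>0$ and the profile $\ell$ of Assumption 3.1 below, the curvature-checked rule of Mazumder et al. (2026) is

$$\gamma_{t,k}=\min\{\gamma_0,\gamma^{\rm safe}_{t,k}\},\qquad \gamma^{\rm safe}_{t,k}\triangleq\int_0^{1/2}\frac{dv}{\ell\big((1+v)g_{t,k}\big)}, \tag{3}$$

with the convention that $\gamma_{t,k}=\gamma_0$ when $g_{t,k}=0$. The check *clips* when $\gamma_{t,k}<\gamma_0$.

## 3 Assumptions and Preliminaries

The hypotheses are those of the original theorem.

**Assumption 3.1** (Generalized smoothness). *Each $f_t$ is twice differentiable, and $\|\nabla^2f_t(w)\|_{\rm op}\le\ell(\|\nabla f_t(w)\|)$ for all $w$. The profile $\ell:[0,\infty)\to(0,\infty)$ is nondecreasing and locally Lipschitz.*

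**Assumption 3.2** (Target sensitivity). *For some $F_\theta\ge0$ and all $\theta,\theta',w$,*
$$\|\nabla_wH(\theta,w)-\nabla_wH(\theta',w)\|\le F_\theta\|\theta-\theta'\|.$$

**Assumption 3.3** (Strong convexity). *For some $F_w>0$ and all $\theta,w,w'$,*
$$\langle\nabla_wH(\theta,w)-\nabla_wH(\theta,w'),\,w-w'\rangle\ge F_w\|w-w'\|^2.$$

**Assumption 3.4** (Fixed point). *Some $\theta^\star$ satisfies $\nabla_wH(\theta^\star,\theta^\star)=0$.*

As in equation (16) of Mazumder et al. (2026), set

$$R\triangleq\|\theta_0-\theta^\star\|,\qquad B\triangleq\{w:\|w-\theta^\star\|\le R\},\qquad M\triangleq\sup_{\theta,w\in B}\|\nabla_wH(\theta,w)\|. \tag{4}$$

The envelope $M$ is finite because $\nabla_wH$ is continuous and $B$ is compact.

We use two facts from calculus. Neither requires a continuous Hessian.

1. The Hessian of a twice differentiable function is symmetric. Taking $w'=w+sv$ in Assumption 3.3, dividing by $s^2$ and letting $s\to0$ gives $\nabla^2f_t\succeq F_wI$.
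2. *Mean value inequality.* If $G:\mathbb R^d\to\mathbb R^d$ is differentiable and $\|DG\|_{\rm op}\le c$ on the segment $[u,v]$, then $\|G(u)-G(v)\|\le c\|u-v\|$ (Rudin, 1976, Theorem 5.19, applied along the segment).

## 4 Convergence of TD by Contraction on a Ball

*The proof is in Appendix A.1.*

**Strategy.** While the target lies in $B$, a gradient step shrinks distances between points of $B$ by the factor $1-F_w\gamma_0$. It moves $\theta^\star$ by at most $\gamma_0F_\theta\|\theta_t-\theta^\star\|$. Under force dominance, these two bounds keep every iterate in $B$ and determine the rate.

**Theorem 4.1** (Constant-stepsize convergence under $\ell$-smoothness). *Let Assumptions 3.1–3.4 hold with $F_\theta<F_w$, and let*

$$0<\gamma_0\le\frac1{2\,\ell(3M/2)}. \tag{5}$$

*Define $\eta\triangleq F_\theta/F_w$, $a\triangleq1-F_w\gamma_0$ and $\sigma_k\triangleq\eta+(1-\eta)a^k$. Then the recursion (2)–(3) never clips, and for every $t\ge0$,*

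$$\|\theta_{t+1}-\theta^\star\|\le\sigma_K\|\theta_t-\theta^\star\|,\qquad \sigma_K^2\le\rho\triangleq\eta^2+(1-\eta^2)(1-F_w\gamma_0)^K\in(0,1). \tag{6}$$

*In particular, $\|\theta_{t+1}-\theta^\star\|^2\le\rho\|\theta_t-\theta^\star\|^2$ and $\|\theta_t-\theta^\star\|^2\le\rho^t\|\theta_0-\theta^\star\|^2$.*

**Remark 1.** The constants $2$ and $3/2$ in (5) are needed only to keep the check inactive. For plain constant steps, the same proof gives the factor $\sigma_K$ whenever $\gamma_0\le2/(F_w+\ell(M))$, because the eigenvalues of $I-\gamma_0\nabla^2f_t$ on $B$ then lie in $[-a,a]$. Taking $\ell\equiv L$ and $\gamma_0=1/L$ recovers the rate of Asadi et al. (2023, Proposition 5).

**Remark 2.** Mazumder et al. (2026) note that a first-order condition can replace Assumption 3.1 when $f_t$ has no Hessian. Appendix A.3 extends Theorem 4.1 to that variant.

## 5 Sharpness and the Role of the Envelope

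### 5.1 The Exact Contraction Factor

Take $H(\theta,w)=\frac{F_w}2\|w-\eta\theta\|^2$ with $0\le\eta<1$. For $d=1$, this is the squared TD error of a one-state chain with zero reward, discount $\eta$ and feature $\sqrt{F_w}$. The assumptions hold with $\theta^\star=0$, $F_\theta=\eta F_w$ and any profile $\ell\ge F_w$.

Under (5), the update is $w_{t,k+1}=aw_{t,k}+(1-a)\eta\theta_t$. Hence $\theta_{t+1}=\sigma_K\theta_t$.

**Insight.** The factor $\sigma_K$ cannot be lowered for any $K$ or any admissible $\gamma_0$. The original bound exceeds its square by exactly

$$\rho-\sigma_K^2=a^K(1-a^K)(1-\eta)^2>0.$$

### 5.2 The First Gradient Is the Largest

Condition (5) involves $M$, which depends on the unknown $\theta^\star$. Applying the mean value inequality to consecutive iterates gives a guarantee that involves only the initial gradient. Appendix A.2 contains the proof.

**Proposition 5.1** (Arbitrary baselines). *Let Assumptions 3.1–3.4 hold with $\eta=F_\theta/F_w<1$. Run (2)–(3) with any $\gamma_0>0$. Then $g_{t,k}\le g_{0,0}$ and $\gamma_{t,k}\ge\gamma_{0,0}$ at every step. If $g_{0,0}>0$, then*

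$$\|\theta_t-\theta^\star\|\le\frac{g_{0,0}}{F_w-F_\theta}\,\tau^t,\qquad\tau\triangleq\eta+(1-\eta)(1-F_w\gamma_{0,0})^K<1. \tag{7}$$

**Insight.** A run never clips exactly when its first step does not, and convergence is linear in either case. Bound (7) has a prefactor, so it complements the per-refresh contraction (6) and does not replace it.

## 6 Related Work

**Optimization views of TD.** The force-dominance model and the form of $\rho$ are due to Asadi et al. (2023). The rule (3), the envelope (4) and the convergence theorem under generalized smoothness are due to Mazumder et al. (2026). Theirs is the only earlier proof of that theorem known to us. We use none of its lemmas.

**Contraction arguments with a frozen target.** Bounding a gradient step through the spectrum of $I-\gamma\nabla^2f$ is classical (Polyak, 1987). Fellows et al. (2023) study target networks through Jacobians averaged along segments ending at the fixed point. They assume that the iterates stay in a contraction region.

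The closest argument is that of van der Werf et al. (2026, Section 2). They assume that the inner map is a $q$-contraction in $w$ and is $L_\theta$-Lipschitz in $\theta$, on all of $\mathbb R^d$. With the same triangle-inequality split as in (9) below, they obtain the outer factor $q^K+L_\theta(1-q^K)/(1-q)$. This equals $\sigma_K$ when $q=a$ and $L_\theta=\gamma_0F_\theta$, so neither the split nor the formula is new here.

For a gradient step, their hypothesis makes $\nabla f_t$ globally $(1+q)/\gamma_0$-Lipschitz, which excludes unbounded curvature. A reduction to their result would have to bound the Jacobian on $B$, redefine the maps outside $B$, and show that the run stays in $B$ without clipping. Our proof that the run stays in $B$ already gives the rate, so it needs neither the redefinition nor their bound.

**Generalized smoothness.** Li et al. (2023) introduced $\ell$-smoothness and the method of bounding gradients inductively so that classical estimates apply. Tyurin (2024) developed the integral bounds on which the original proof rests. Both show that suitable gradient steps do not increase the gradient norm of a fixed convex objective (Lemma 4.1 and Theorem 8.3, respectively). Proposition 5.1 carries this idea across target refreshes.

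## 7 Conclusion

Linear convergence of inexact TD under generalized smoothness follows from a Hessian bound on one ball. Comparing each iterate with the fixed point lets the same induction prove boundedness, absence of clipping and the optimal contraction factor.

**Limitations and Future Work**

Like the original theorem, these results require exact gradients, strong convexity in $w$ and a known profile common to all targets. Sampling noise can push an iterate out of $B$, so a stochastic version would need a further argument.

## References

K. Asadi, S. Sabach, Y. Liu, O. Gottesman and R. Fakoor. TD convergence: An optimization perspective. *NeurIPS*, 2023. arXiv:2306.17750.

M. Fellows, M. J. A. Smith and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023. arXiv:2302.12537.

H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023. arXiv:2306.01264.

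A. Mazumder, I. Ananta and P. Rathore. Global linear convergence of inexact TD under generalized smoothness. *Transactions on Machine Learning Research*, 2026.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

W. Rudin. *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill, 1976.

A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. arXiv:2412.11773, 2024.

I. van der Werf, S. Rozada and A. G. Marques. A contraction framework for stochastic operators with bootstrapping: Application to TD learning. arXiv:2609.29961, 2026.

## A Appendix

### A.1 Proof of Theorem 4.1

*Proof.* Suppose $\theta_t\in B$, as is true for $t=0$. Write $r=\|\theta_t-\theta^\star\|\le R$ and $G(w)=w-\gamma_0\nabla f_t(w)$.

*Step 1: one gradient step.* For $w\in B$ we have $\|\nabla f_t(w)\|\le M$ by (4). Assumptions 3.1 and 3.3 and condition (5) then give

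$$F_wI\preceq\nabla^2f_t(w)\preceq\ell(M)I\preceq\tfrac1{2\gamma_0}I. \tag{8}$$

Hence $a\in[\frac12,1)$, and $DG=I-\gamma_0\nabla^2f_t$ has norm at most $a$ on $B$. For $w\in B$, the mean value inequality on $[\theta^\star,w]\subset B$ and Assumptions 3.2 and 3.4 yield

$$\begin{aligned}\|G(w)-\theta^\star\|&\le\|G(w)-G(\theta^\star)\|+\gamma_0\|\nabla_wH(\theta_t,\theta^\star)-\nabla_wH(\theta^\star,\theta^\star)\|\\&\le a\|w-\theta^\star\|+(1-a)\eta r,\end{aligned} \tag{9}$$

since $\gamma_0F_\theta=(1-a)\eta$.

*Step 2: induction.* We claim that $\|w_{t,k}-\theta^\star\|\le\sigma_kr$ for $0\le k\le K$. This holds at $k=0$ because $\sigma_0=1$. If it holds at some $k<K$, then $w_{t,k}\in B$ because $\sigma_k\le1$. Thus $g_{t,k}\le M$, and (3) gives $\gamma^{\rm safe}_{t,k}\ge1/(2\ell(3M/2))\ge\gamma_0$. The step is therefore not clipped, so $w_{t,k+1}=G(w_{t,k})$. By (9),

$$\|w_{t,k+1}-\theta^\star\|\le\big(a\sigma_k+(1-a)\eta\big)r=\sigma_{k+1}r.$$

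At $k=K$ the claim reads $\|\theta_{t+1}-\theta^\star\|\le\sigma_K\|\theta_t-\theta^\star\|$. In particular $\theta_{t+1}\in B$, so the argument applies to every $t$.

Finally, convexity of the square gives

$$\sigma_K^2=\big(a^K+(1-a^K)\eta\big)^2\le a^K+(1-a^K)\eta^2=\rho,$$

and $\rho\in(0,1)$ because $a\in(0,1)$ and $\eta\in[0,1)$. $\square$

### A.2 Proof of Proposition 5.1

*Proof. Step 1: inner steps.* We show that

$$g_{t,k+1}\le(1-F_w\gamma_{t,k})\,g_{t,k}. \tag{10}$$

Write $w,g,\gamma$ for $w_{t,k},g_{t,k},\gamma_{t,k}$. If $g=0$, both sides vanish. Otherwise $\gamma\le1/(2\ell(g))$ by (3), so continuity of $\ell$ provides $b>g$ with $\gamma\ell(b)\le1$.

Let $s\in(0,\gamma]$ be the largest number such that $\|\nabla f_t\|\le b$ on the segment from $w$ to $w'=w-s\nabla f_t(w)$. On this segment $F_wI\preceq\nabla^2f_t\preceq\ell(b)I$, so the Jacobian of $G_s(u)=u-s\nabla f_t(u)$ has norm at most $1-sF_w$. Since $G_s(w)=w'$,

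$$s\|\nabla f_t(w')\|=\|G_s(w)-G_s(w')\|\le(1-sF_w)\,sg.$$

Thus $\|\nabla f_t(w')\|<b$, and continuity together with the maximality of $s$ forces $s=\gamma$. This proves (10).

*Step 2: target refreshes.* By (10), $\gamma_{t,k}g_{t,k}\le(g_{t,k}-g_{t,k+1})/F_w$. Summing over $k$ gives $\|\theta_{t+1}-\theta_t\|\le(g_{t,0}-g_{t,K})/F_w$. Assumption 3.2, applied at $w=\theta_{t+1}$, now yields

$$g_{t+1,0}\le g_{t,K}+F_\theta\|\theta_{t+1}-\theta_t\|\le\eta\,g_{t,0}+(1-\eta)\,g_{t,K}\le g_{t,0}. \tag{11}$$

Together, (10) and (11) give $g_{t,k}\le g_{0,0}$. The stepsize (3) is a nonincreasing function of the gradient norm, so $\gamma_{t,k}\ge\gamma_{0,0}$.

*Step 3: the rate.* If $g_{0,0}>0$, then $F_w\le\ell(g_{0,0})$ gives $0<F_w\gamma_{0,0}\le\frac12$, so $\tau<1$. By (10), $g_{t,K}\le(1-F_w\gamma_{0,0})^Kg_{t,0}$, and (11) gives $g_{t+1,0}\le\tau g_{t,0}$. Assumptions 3.2–3.4 also give

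$$F_w\|\theta_t-\theta^\star\|\le\|\nabla f_t(\theta_t)-\nabla f_t(\theta^\star)\|\le g_{t,0}+F_\theta\|\theta_t-\theta^\star\|.$$

Rearranging and using $g_{t,0}\le\tau^tg_{0,0}$ proves (7). $\square$

### A.3 Objectives without a Hessian

Let $q(s;b)=\int_0^s dv/\ell(b+v)$, and let $q^{-1}$ be its inverse in $s$. The first-order alternative to Assumption 3.1 is

$$\|\nabla f_t(u)-\nabla f_t(w)\|\le q^{-1}\big(\|u-w\|;\|\nabla f_t(w)\|\big) \tag{12}$$

whenever the right side is defined. Appendix A.1 used the Hessian only to show that $F_w\le\ell(M)$ and that $G$ is $a$-Lipschitz on $B$. We derive both facts from (12) for $\theta_t\in B$.

*Proof.* We have $q(0;b)=0$ and $\partial_sq(0;b)=1/\ell(b)$. So for every $w\in B$,

$$\limsup_{u\to w}\frac{\|\nabla f_t(u)-\nabla f_t(w)\|}{\|u-w\|}\le\ell(M).$$

Assumption 3.3 then gives $F_w\le\ell(M)$.

For $u,w\in B$, the continuous function $s\mapsto\|\nabla f_t(w+s(u-w))-\nabla f_t(w)\|$ has upper right Dini derivative at most $\ell(M)\|u-w\|$ on $[0,1)$. Hence $\nabla f_t$ is $\ell(M)$-Lipschitz on $B$.

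If $R=0$, nothing remains to prove. Otherwise, convolve $f_t$ with a smooth probability density supported within distance $\varepsilon<R$ of the origin. Averaging preserves strong convexity. It also preserves the Lipschitz bound on the open ball of radius $R-\varepsilon$ about $\theta^\star$. The smoothed function therefore satisfies (8) on that ball, and its gradient step is $a$-Lipschitz there. Letting $\varepsilon\to0$ shows that $G$ is $a$-Lipschitz on the interior of $B$, and by continuity on all of $B$. $\square$
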